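# A Short Convergence Proof for $L^*$-Based Learning of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active automata learning builds a model of a black-box system by experimenting with it. Tappler, Aichernig, Bacci, Eichlseder and Larsen adapted Angluin's $L^*$ to deterministic Markov decision processes. Their main theorem says that the sampling-based learner converges almost surely to the canonical model. We give a short, self-contained proof that examines one object, the union of all observation tables of an execution. The proof also exposes a missing condition: as printed, the algorithm can fail with positive probability on a system with nine states. Inserting each new column together with its prefixes repairs this, and the theorem then holds for every system. For the unamended algorithm, the same proof determines exactly which executions converge, up to a null set.

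## 1 Introduction

A learned automaton makes model checking available for systems whose internals are unknown. Many learners descend from Angluin's $L^*$ [1], which records answers to queries in a table and reads a hypothesis off that table. For stochastic systems the entries can only be estimated, so rows have to be compared by statistical tests.

Tappler et al. [10, 11] gave two such learners for deterministic Markov decision processes (MDPs). The exact learner $L^*_{\mathrm{MDP}^e}$ is told true probabilities, whereas $L^*_{\mathrm{MDP}}$ estimates them by testing. Their main result [10, Theorem 4] is that $L^*_{\mathrm{MDP}}$ converges with probability one. Their argument has the sampling-based learner eventually imitate the exact one, so that every genuine counterexample adds a state. Including the analysis of the exact learner, it takes four further theorems and fifteen lemmas.

Here, we do not track progress from round to round. We take the union of all tables that the learner ever builds. This *limit table* is closed and consistent in the exact sense, and the sampled hypotheses converge to its hypothesis. That hypothesis is right about every row of the limit table, and the trace of every returned counterexample is such a row. Hence counterexamples cease, which can only happen if the hypothesis is correct. We need no spanning trees, no minimality of intermediate hypotheses, no bound on the length of counterexamples, and no analysis of how spurious counterexamples affect the table.

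The theorem does need a correction. The statistical test in [10] never distinguishes an impossible sequence from a possible one, and this can block learning for ever. We therefore prove the unconditional statement for the algorithm with one amendment: *a new column is inserted together with its prefixes*. Without the amendment, we prove convergence on almost every execution on which it holds, and we show that it can fail with positive probability.

Section 2 fixes notation. Section 3 treats exact tables and the exact learner. Section 4 describes $L^*_{\mathrm{MDP}}$ and proves convergence. Section 5, on which the proof does not depend, gives the failing example. Section 6 discusses related work, and Sect. 7 concludes. All statements about the original algorithm refer to the arXiv version [10].

## 2 Preliminaries

**Markov Decision Processes.** Fix finite sets $\Sigma^I$ of inputs and $\Sigma^O$ of outputs. An MDP has finitely many states, each labelled by an output, and an initial state. For every state and input it has a distribution over successor states. All our MDPs are *deterministic*: the possible successors of a state under an input have distinct labels. The *graph* of an MDP is what remains after forgetting the values of its positive transition probabilities.

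**Sequences of Observations.** A *trace* is a sequence $t=o_0i_1o_1\cdots i_ko_k$. It is *observable* if it labels a path of positive probability from the initial state. This path is unique, and $t$ *reaches* its last state. A *test sequence* $ti$ is a trace followed by an input, and it is observable if $t$ is. A *continuation* is an alternating sequence that begins and ends with an input. Prefix-closedness always refers to prefixes of the same kind.

The *semantics* $M$ of an MDP $\mathcal M$ maps an observable test sequence to the distribution of the next output, and every other test sequence to $\bot$.

Deleting unreachable states and merging indistinguishable ones preserves the semantics and yields the *canonical* MDP. In it, two observable traces $s,s'$ reach the same state iff they end in the same output and $M(se)=M(s'e)$ for all continuations $e$. From now on, $\mathcal M$ is the canonical MDP of the system under learning, $m$ is its number of states, and $o_0$ is its initial output.

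**Probabilistic Tools.** We use the strong law of large numbers, the first Borel–Cantelli lemma, and Hoeffding's inequality [4] in the following form. If $\hat\mu$ is the empirical distribution of $\ell$ independent draws from a distribution $\mu$ on $\Sigma^O$, and $0<\beta\le1$, then in the maximum norm

$$\mathbb P\Big(\|\hat\mu-\mu\|>\sqrt{\ln(2/\beta)/(2\ell)}\Big)\le|\Sigma^O|\,\beta. \tag{1}$$

## 3 Exact Learning of MDPs

**Observation Tables.** A *table* $(S,E)$ consists of a non-empty prefix-closed set $S$ of observable traces, the *rows*, and a set $E\supseteq\Sigma^I$ of continuations, the *columns*. Both sets may be infinite.

For observable traces, write $s\equiv_E s'$ if they end in the same output and $M(se)=M(s'e)$ for all $e\in E$. Traces reaching the same state are equivalent, so $\equiv_E$ has at most $m$ classes. As $\Sigma^I\subseteq E$, equivalent traces can be extended by the same input-output pairs.

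**Definition 1 (Closedness and Consistency).** A table is *closed* if every observable $sio$ with $s\in S$ is equivalent to a row. It is *consistent* if $sio\equiv_E s'io$ whenever $s,s'$ are equivalent rows and $sio$ is observable.

A closed and consistent table defines an MDP $\mathrm{hyp}(S,E)$. Its states are the classes $[s]$ of rows, labelled by their last output, and its initial state is $[o_0]$. On input $i$ it moves from $[s]$ to $[sio]$ with probability $M(si)(o)$.

**Lemma 1.** *Let $(S,E)$ be closed and consistent, and let $\mathcal H=\mathrm{hyp}(S,E)$ have semantics $H$.*

*(a) Every row $t$ reaches $[t]$ in $\mathcal H$. Hence $H(ti)=M(ti)$ for all inputs $i$.*

*(b) If $H(x)=M(x)$ for all test sequences $x$ observable in both MDPs, then $\mathcal H$ is isomorphic to $\mathcal M$.*

*Proof.* Part (a) follows by induction on $t$, since $S$ is prefix-closed.

For (b), induction on length shows that the two MDPs have the same observable traces, so $H=M$. Since $\mathcal M$ is canonical, traces reaching the same state of $\mathcal H$ reach the same state of $\mathcal M$. All states of $\mathcal H$ are reachable by (a). We thus obtain a map from the states of $\mathcal H$ onto those of $\mathcal M$ that preserves the initial state, labels and transitions with their probabilities. It is bijective because $\mathcal H$ has at most $m$ states. ∎

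**Learning Algorithm.** The learner $L^*_{\mathrm{MDP}^e}$ may ask for values of $M$. It starts from $(\{o_0\},\Sigma^I)$ and repairs the table until it is closed and consistent. A violation of closedness is repaired by adding the row $sio$. A violation of consistency is repaired by adding a column $ioe$, where $e\in E$ and $M(sioe)\ne M(s'ioe)$.

The learner then submits $\mathrm{hyp}(S,E)$ in an equivalence query. If $H=M$, it stops. Otherwise it receives an observable $ti$ with $H(ti)\ne M(ti)$, adds $t$ and its prefixes to $S$, and repeats.

**Correctness & Termination.** The next theorem is [10, Theorem 3]. It is not needed in Sect. 4.

**Theorem 1.** *$L^*_{\mathrm{MDP}^e}$ stops after at most $m$ equivalence queries and returns an MDP isomorphic to $\mathcal M$.*

*Proof.* The number of classes that contain a row is at most $m$, never decreases, and grows with every repair. It also grows between consecutive equivalence queries. Otherwise no repair was made and the hypothesis is unchanged, although the trace of the counterexample is now a row, contradicting Lemma 1(a). So the learner stops, and Lemma 1(b) applies. ∎

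## 4 Learning MDPs by Sampling

We describe $L^*_{\mathrm{MDP}}$ in the configuration for which convergence is stated in [10, Sect. 4.3]. Rows are never trimmed, learning never stops, tests are uniformly random, and rows are ranked lexicographically. Distributions are compared by the Hoeffding test alone.

### 4.1 Learner

**Comparing Rows.** A *run* is a finite trace obtained by resetting the system and supplying inputs. Let $n$ be the number of runs so far, and let $N(x)$ count those with prefix $x$. We call $x$ *sampled* if $N(x)>0$. For a sampled test sequence $x$, put $\hat M(x)(o)=N(xo)/N(x)$. Given significance levels $\alpha_n$, put

$$\varepsilon_n(\ell)=\sqrt{\ln(2/\alpha_n)/(2\ell)}.$$

Fix any threshold $n_c\ge1$.

**Definition 2 (Different and Compatible).** Test sequences $x,y$ are *different*, written $\mathit{diff}(x,y)$, if $N(x),N(y)\ge n_c$ and

$$\|\hat M(x)-\hat M(y)\|>\varepsilon_n(N(x))+\varepsilon_n(N(y)).$$

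Traces $s,s'$ are *compatible* if they end in the same output and no $e\in E$ satisfies $\mathit{diff}(se,s'e)$.

Order traces by length and then lexicographically. This is the reading of the rank that [10, Lemma 9] needs; for us, any well-order beginning with $o_0$ would do. The *representatives* are found by scanning $S$ in this order and keeping each row that is incompatible with all rows kept before. We write $\mathit{rep}(t)$ for the first representative compatible with $t$, if there is one.

**Learning Algorithm.** The learner starts from $(\{o_0\},\Sigma^I)$ and asks a *refine* query, which adds runs. Round $k=1,2,\dots$ then consists of four steps.

1. Perform the following repairs until neither applies.
   - If $s\in S$ and a sampled $sio$ is compatible with no representative, add the row $sio$.
   - If rows $s,s'$ are compatible but $\mathit{diff}(sioe,s'ioe)$ for some $i$, $o$ and $e\in E$, add the column $ioe$.
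2. Build the hypothesis $\mathcal H_k$. Its states are the representatives, labelled by their last output, and a sink called *chaos*. Its initial state is $o_0$. On input $i$, a representative $r$ moves to chaos if $N(ri)<n_c$. Otherwise it moves to $\mathit{rep}(rio)$ with probability $\hat M(ri)(o)$.
3. Ask an *equivalence* query. If it returns $ti$, add $t$ and its prefixes to $S$.
4. Ask a refine query.

Step 1 terminates, because each repair adds a new row or column that occurs inside one of the finitely many runs. Our amendment is the following.

> **Prefix rule.** Whenever a column is added, its prefixes are added too.

### 4.2 Teacher

A *random test* is a run that chooses inputs uniformly and stops after each step with a fixed probability in $(0,1)$. We use only two properties of the teacher.

**Sampling.** Each query adds a bounded number of runs, and each equivalence query begins with at least one random test. All other runs, and all choices left open in the algorithm, may depend on the past in any way.

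The implementation in [10, Sect. 4.2] omits testing while chaos is reachable. The convergence analysis there presupposes that testing continues: its Lemma 11 on chaos is derived from its Lemma 8 on random tests. We make the same assumption.

**Equivalence Query.** If chaos is reachable, the answer is *none*. Otherwise, let $t$ be a sampled trace that reaches $r$ in $\mathcal H_k$. Then $ti$ is a *counterexample* if

- (i) some sampled $tio$ is not observable in $\mathcal H_k$, or
- (ii) $\mathit{diff}(ti,ri)$.

The teacher returns a counterexample or *none*, and it does not return *none* if a counterexample of type (ii) exists.

### 4.3 Convergence of $L^*_{\mathrm{MDP}}$

**Proof Structure.** We first show that the difference check eventually makes no false reports and eventually detects each fixed true difference. The remainder is a deterministic argument about the limit table.

**Auxiliary Definitions & Notation.** *Eventually* means at all times from some round on. An execution *converges* if eventually chaos is unreachable and the rest of $\mathcal H_k$ has the graph of $\mathcal M$, and the transition probabilities tend to those of $\mathcal M$. This is the sense of isomorphism in the limit used in [10], as empirical frequencies need never equal the true probabilities.

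Let $S_\infty$ and $E_\infty$ be the sets of all rows and all columns that ever enter the table. A continuation $e$ *separates* $s$ and $s'$ if $se$ and $s'e$ are both observable and $M(se)\ne M(s'e)$. A set $E$ of columns is *revealing* if any two observable traces $s\not\equiv_E s'$ with the same last output are separated by a member of $E$.

**Theorem 2 (Convergence).** *Let $\alpha_n=n^{-\gamma}$ with $\gamma>2$.*

*(a) With the prefix rule, $L^*_{\mathrm{MDP}}$ converges with probability one.*

*(b) With or without the prefix rule, with probability one the execution converges if and only if $E_\infty$ is revealing.*

Part (a) follows from part (b) and the next lemma.

**Lemma 2.** *Every prefix-closed set $E$ of columns is revealing.*

*Proof.* Let $s\not\equiv_E s'$ end in the same output, and take a shortest $e\in E$ with $M(se)\ne M(s'e)$. If $e$ is a single input, it separates $s$ and $s'$. Otherwise $e=e'oi$ with $e'\in E$, so $M(se')=M(s'e')$. Hence $se$ is observable iff $s'e$ is. Their values differ, so both are observable. ∎

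**The Difference Check.** The learner chooses adaptively what to sample, so we need an error bound that holds for all sequences at once.

**Lemma 3.** *With probability one, for all large $n$, every sampled test sequence $x$ satisfies $\|\hat M(x)-M(x)\|\le\varepsilon_n(N(x))$.*

*Proof.* Call an observable $x$ *branching* if $M(x)$ is not a point mass. Its *depth* is the number of its branching prefixes, including itself. Only branching sequences with $N(x)\ge2$ matter, since non-branching ones are estimated exactly and $\varepsilon_n(1)\ge1$ for $n\ge2$.

These sequences have small depth. Choose $\theta\in(0,1)$ with $M(x)(o)\le\theta$ for all branching $x$ and all $o$, and put $d_n=\lceil3\log_{1/\theta}n\rceil$. To share a sequence of depth greater than $d_n$ with a given earlier run, run $n$ must repeat that run's first $d_n$ branching outputs. The probability that this happens for some earlier run is at most $n\theta^{d_n}\le n^{-2}$. By Borel–Cantelli it happens finitely often. So for large $n$, all branching $x$ with $N(x)\ge2$ have depth at most $d_n$.

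We may draw outputs in advance. Give each observable $x$ an independent infinite list of independent draws from $M(x)$, and let the $\ell$-th run with prefix $x$ read the $\ell$-th entry. Let $x_{j,d}$ be the branching sequence of depth $d$ first sampled in run $j$, if there is one. The event $x_{j,d}=x$ is decided before the list of $x$ is read, so it is independent of that list.

Fix $1<c<\gamma/2$. Call a triple $(j,d,\ell)$ *bad* if $x_{j,d}$ exists and the empirical distribution of the first $\ell$ entries of its list has error greater than

$$\sqrt{\ln\big(2(jd\ell)^c\big)/(2\ell)}.$$

By (1), this has probability at most $|\Sigma^O|(jd\ell)^{-c}$. These bounds are summable, so almost surely only finitely many triples are bad.

Now let $n$ be large, and let $x=x_{j,d}$ with $\ell=N(x)\ge2$. If $(j,d,\ell)$ is one of the finitely many bad triples, then $\varepsilon_n(\ell)\ge1$ and the claim is trivial. Otherwise it follows from $(jd\ell)^c\le(n^2d_n)^c\le n^\gamma$. ∎

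**Corollary 1.** *With probability one, the following hold.*

*(A) Eventually, for all $x,y$ simultaneously, $\mathit{diff}(x,y)$ implies $M(x)\ne M(y)$.*

*(B) Each observable $x$ has $N(x)\to\infty$ and $\hat M(x)\to M(x)$. Each fixed pair of observable $x,y$ with $M(x)\ne M(y)$ eventually satisfies $\mathit{diff}(x,y)$.*

*Proof.* Lemma 3 and the triangle inequality give (A). The first random tests of the rounds are independent, and each has prefix $x$ with the same positive probability. Rounds contain boundedly many runs, so the strong law gives $\liminf N(x)/n>0$ for each of the countably many observable $x$. Thus $\varepsilon_n(N(x))\to0$, and Lemma 3 gives (B). ∎

**The Limit Table.**

*Proof of Theorem 2(b).* Fix an execution satisfying (A) and (B), and write $\equiv$ for $\equiv_{E_\infty}$. Suppose that $E_\infty$ is revealing. Then:

- (A′) Eventually, all pairs of equivalent traces are compatible. This follows from (A).
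- (B′) Each fixed pair of inequivalent observable traces is eventually incompatible. Either their last outputs differ, or some column separates them and (B) applies.

*Step 1: the representatives stabilise.* Let $R$ contain the first element of each $\equiv$-class of $S_\infty$, so $|R|\le m$. Eventually all members of $R$ are rows, and they are pairwise incompatible by (B′). By (A′), every other row is then compatible with an earlier member of $R$. So the scan eventually keeps exactly $R$.

*Step 2: $(S_\infty,E_\infty)$ is closed and consistent.* Let $s\in S_\infty$ and let $sio$ be observable. Eventually $s$ is a row and $sio$ is sampled, so $\mathit{rep}(sio)\in R$ exists after the repairs of every late round. Applying (B′) to the finitely many pairs $(sio,r)$ with $r\in R$ shows that in all late rounds

$$\mathit{rep}(sio)\equiv sio. \tag{2}$$

This proves closedness. If also $s'\in S_\infty$ and $s'\equiv s$, then $s$ and $s'$ are eventually compatible rows by (A′). So $sio$ and $s'io$ are compatible after the repairs of every late round, and (B′) gives $sio\equiv s'io$.

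*Step 3: the hypotheses tend to $\mathcal H=\mathrm{hyp}(S_\infty,E_\infty)$.* Identify $r\in R$ with $[r]$. By (B), eventually $N(ri)\ge n_c$ for all $r\in R$ and all $i$, and the sampled traces $rio$ are exactly the observable ones. So chaos is unreachable, and by (2) the rest of $\mathcal H_k$ has the graph of $\mathcal H$. Its probabilities $\hat M(ri)(o)$ tend to $M(ri)(o)$.

*Step 4: $\mathcal H$ is correct.* Suppose that a late equivalence query returns $ti$. Then $t\in S_\infty$. By Lemma 1(a) and Step 3, $t$ reaches in $\mathcal H_k$ the representative $r\equiv t$, so $M(ti)=M(ri)$. Every output sampled after $ti$ therefore has a transition from $r$, which excludes type (i). Type (ii) is excluded by (A). Hence all late queries return *none*.

Now let $t$ be observable in both $\mathcal M$ and $\mathcal H$, reaching $r$ in $\mathcal H$. If $M(ti)\ne M(ri)$, then by (B) $ti$ is eventually a counterexample of type (ii), and the teacher cannot return *none*. So $M(ti)=M(ri)=H(ti)$ for all $i$. By Lemma 1(b), $\mathcal H$ is isomorphic to $\mathcal M$, and the execution converges.

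Conversely, suppose that the execution converges. A late round has $m$ pairwise incompatible representatives. By (A), any two of them end in different outputs or are separated by a column. They therefore reach all $m$ states of $\mathcal M$. Separation depends only on the states reached, so $E_\infty$ is revealing. ∎

## 5 An Example Without the Prefix Rule

Theorem 5 of [10] asserts that compatibility converges to $\equiv_E$. This fails when two traces differ only in columns that are unobservable after one of them. The following example shows that the failure can be permanent.

**Proposition 1.** *Without the prefix rule, for every $\gamma>2$ there are an MDP and sampling parameters for which $L^*_{\mathrm{MDP}}$ fails to converge with positive probability.*

*Proof.* Take the following MDP with initial state $p_0$. All its transitions have probability one.

| state | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $z$ | $f$ | $g$ |
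|---|---|---|---|---|---|---|---|---|---|
| output | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 |
| on input $a$ | $p_1$ | $z$ | $p_3$ | $f$ | $p_5$ | $g$ | $z$ | $z$ | $g$ |
| on input $b$ | $z$ | $p_2$ | $p_4$ | $p_4$ | $g$ | $z$ | $z$ | $z$ | $g$ |

We name traces by their input words. Those reaching $p_0,\dots,p_5$ form the set

$$W=\{\epsilon,\ a,\ ab,\ aba,\ abb,\ abab,\ abba,\ ababa\}.$$

All estimates are exact, so no false difference is ever reported. A true difference is reported whenever both counts exceed $2\ln(2/\alpha_n)$.

Let $n_c=1$, and let refine queries use a batch of two runs. Let each equivalence query execute $K$ random tests and report the first counterexample found, where $K$ is a large multiple of 3. The initial refine query of [10] picks single inputs uniformly. We condition on its sampling both $a$ and $b$.

*An invariant.* Call a column *blank* if it contains outputs and all of them are 0. Suppose that no blank column has been added yet. A column containing the output 1 is unobservable from $z$, and from at least one of $p_0$ and $p_1$. So no column separates any two of $p_0,p_1,z$. Hence $a$ and all traces reaching $z$ have representative $\epsilon$.

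The reachable part of the hypothesis is then a single state with output 0, which is wrong. Moreover, every counterexample $ti$ has $t\in W$, and no repair adds a row reaching $z$. So all rows ending in 0 lie in $W$.

It remains to show that with positive probability no blank column is ever added. The first one would have the form $i0i'$ and would come from compatible rows $s,s'$ with $\mathit{diff}(si0i',s'i0i')$. Such a column is unobservable from $g$ and does not separate $p_0$ from $p_1$. Hence $s,s'\in W$, and they reach two distinct states other than the pair $\{p_0,p_1\}$. Call such pairs of rows *critical*.

*The first three rounds.* With positive probability, the tests in each of rounds 1 and 2 consist of $K/3$ copies of each of

$$t_1=abaaa,\qquad t_2=abbaaa,\qquad t_3=ababaaa,$$

beginning with $t_2$ in round 1 and with $t_3$ in round 2.

Round 1 has a single row and makes no repair. During the repairs of rounds 2 and 3, a sequence that is not a prefix of some $t_j$ has count at most 6. It takes part in no reported difference, since $\varepsilon_n(6)\ge1$ for large $K$. Along the $t_j$, the output after $i0i'$ is 1 exactly when $i=i'=a$. So no blank column is added in these rounds. The two counterexamples are $abba\cdot a$ and $ababa\cdot a$, giving $W\subseteq S$.

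In round 3, column $a$ makes $abaa$ incompatible with $abbaa$ and with $ababaa$. Once the repairs are finished, we may cancel common last letters one at a time and preserve incompatibility. So the pairs $(aba,abba)$, $(a,ab)$ and $(\epsilon,ab)$ are incompatible. The table therefore has columns separating $p_3$ from $p_5$, $p_1$ from $p_2$, and $p_0$ from $p_2$. These columns occur inside the $t_j$, so they have at most 7 inputs. Single inputs separate all other critical pairs.

*All later rounds.* Leave the tests from round 3 onwards to chance. By the strong law there are $\kappa>0$ and $K_0$, independent of $K$, such that the following has probability at least $1/2$: for all $j\ge K_0$, every input word of length at most 12 is a prefix of at least $\kappa j$ of the first $j$ of these tests.

At the repairs of round $k\ge4$, we have $j=K(k-3)$ such tests and $n\le5j$. For large $K$, it follows that $\kappa j>2\ln(2/\alpha_n)$ for all $k\ge4$. Rows in $W$ have at most 5 inputs, so every critical pair is incompatible in all these rounds. No blank column is ever added, and the hypothesis stays wrong. ∎

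## 6 Related Work

Both algorithms and the convergence statement are due to Tappler et al. [10, 11], whose argument is the closest to ours. We know of no shorter proof and of no earlier report of the failure in Sect. 5. Shijubo et al. [9] build probabilistic black-box checking on $L^*_{\mathrm{MDP}}$.

Lemma 1 and Theorem 1 condense Angluin's reasoning [1], and we claim no new idea there. Mascherbauer and Aichernig [8] have verified the classical $L^*$ in Lean. Carrasco, Mayr and Yovine [2] study $L^*$ for probabilistic automata with exact queries, including the difficulties caused by non-transitive similarity of distributions. In our example, transitivity fails for another reason, namely unobservable cells.

Combining Hoeffding's inequality with the Borel–Cantelli lemma to identify stochastic automata goes back to Carrasco and Oncina [3]. The choice $\alpha_n=n^{-\gamma}$ is taken in [10] from Mao et al. [7]. Lemma 3 adapts this method to adaptive sampling with runs of unbounded length. Drawing outputs in advance is a standard device in the analysis of bandits [6]. Reasoning about the limit of an infinite execution is familiar from correctness proofs for completion procedures, such as Huet's [5].

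## 7 Conclusion

We derived the convergence of $L^*_{\mathrm{MDP}}$ from one uniform error bound and the observation that the limit table already contains the trace of every counterexample ever returned. The proof does not depend on which counterexamples the teacher picks, on the order of repairs, or on how refine queries sample. Its one requirement on the columns, that they be revealing, is also necessary, and the prefix rule guarantees it. Like the theorem in [10], ours does not cover trimming or frequency-based ranks, which remain natural next cases.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
2. Carrasco, M., Mayr, F., Yovine, S.: Congruence-based learning of probabilistic deterministic finite automata. arXiv:2412.09760 (2024)
3. Carrasco, R.C., Oncina, J.: Learning deterministic regular grammars from stochastic samples in polynomial time. RAIRO Theoretical Informatics and Applications 33(1) (1999)
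4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301), 13–30 (1963)
5. Huet, G.: A complete proof of correctness of the Knuth–Bendix completion algorithm. Journal of Computer and System Sciences 23(1), 11–21 (1981)
6. Lattimore, T., Szepesvári, C.: Bandit Algorithms. Cambridge University Press (2020)
7. Mao, H., Chen, Y., Jaeger, M., Nielsen, T.D., Larsen, K.G., Nielsen, B.: Learning deterministic probabilistic automata from a model checking perspective. Machine Learning 105(2), 255–299 (2016)
8. Mascherbauer, D., Aichernig, B.K.: A verified implementation of the L\*-algorithm in Lean. arXiv:2611.36474 (2026)
9. Shijubo, J., Waga, M., Suenaga, K.: Probabilistic black-box checking via active MDP learning. EMSOFT 2023. arXiv:2308.07930
10. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: L\*-based learning of Markov decision processes (extended version). arXiv:1906.12239 (2019)
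11. Tappler, M., Aichernig, B.K., Bacci, G., Eichlseder, M., Larsen, K.G.: L\*-based learning of Markov decision processes. In: FM 2019, pp. 651–669. Springer (2019). Journal version: Formal Aspects of Computing 33(4–5), 575–615 (2021)
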